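# An Elementary Proof of Existence and Uniqueness of Equilibrium in a Congestion Control Game with Convex Link Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the congestion control game of Alpcan and Başar on a network of arbitrary topology. Their main theorem gives a unique Nash equilibrium, which is an inner point, when link prices are smooth and convex, utilities are smooth and uniformly strictly concave, and users avoid the ends of their intervals of available rates. We prove it in three short steps, using only the extreme value theorem and calculus in one variable. The proof needs no fixed point theorem, second derivative or matrix argument, and strict concavity of the utilities suffices. It also shows that the equilibrium solves the associated system problem. An example shows that convexity of the link prices cannot be replaced by convexity of their sums along routes. Finally, for M/M/1 delay prices and utilities proportional to $\log(1+x)$, we obtain a unique equilibrium, possibly with zero rates, for all positive parameter values.

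## 1 Introduction

In end-to-end congestion control, each source chooses its own rate in response to feedback from the links that it uses. Kelly, Maulloo and Tan [2] interpreted this feedback as a price and related the resulting rates to a network-wide optimization problem. When the sources anticipate their own effect on the prices, they play a noncooperative game.

Ref. [1] formulates such a game for general topologies. Its main result, Theorem 3.1, states that the game has a unique inner Nash equilibrium (NE). Existence is obtained there by shrinking the feasible set, applying a general equilibrium theorem that rests on a fixed point argument, and returning to the original set. Uniqueness follows the method of Rosen [3]. The Jacobian of the pseudo-gradient is integrated between two equilibria, and the resulting matrix is asserted to have full rank.

Potential games, due to Rosenthal [4] and to Monderer and Shapley [5], offer the shortest alternative that we know. Ref. [5] obtains equilibria by optimizing a potential, and Refs. [6, 7] carry this idea over to coupled constraints. The survey [8, Sec. XV] records that the flow control game with M/M/1 link cost has an exact potential. Neyman [9] proves uniqueness in games with bounded payoffs, compact convex strategy sets and a smooth strictly concave potential. These are the closest earlier works.

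Neyman's theorem does not cover the game of [1], in which prices may be infinite and the users share capacity constraints. Under shared constraints an equilibrium need not optimize the potential; see [10] and Example 4.2 below. Here we keep the potential for existence, and replace the general uniqueness theory by an observation about full links and one sum of tangent line inequalities. The potential is never differentiated, and its convexity is never checked. The potential is the known system objective of [1, 2], and summing tangent inequalities is the classical argument for the efficiency of a competitive equilibrium (compare [10, Sec. III]). The gain over the potential game approach is thus a complete proof with fewer prerequisites, and we claim no new technique.

Section 2 describes the model, and Section 3 contains the theorem and its entire proof. Section 4 examines the assumptions, Section 5 treats the ad hoc network scheme of [1], and Section 6 concludes.

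## 2 The Model

The network has a finite set $\mathcal L$ of links, with capacities $C_l>0$, and a finite set $\mathcal M=\{1,\dots,M\}$ of users. User $i$ sends at rate $x_i\ge 0$ along a fixed nonempty route $R_i\subseteq\mathcal L$. Links that lie on no route play no part and are discarded. The load on link $l$ and the set of feasible rate vectors are

$$
y_l(\mathbf x):=\sum_{i:\,l\in R_i}x_i,\qquad X:=\{\mathbf x\ge 0:\ y_l(\mathbf x)\le C_l\ \text{ for all } l\}. \tag{2.1}
$$

The set $X$ is compact, since it is closed and $0\le x_i\le c_i:=\min_{l\in R_i}C_l$ on it. A link is *full* if its load equals its capacity. A vector in $X$ is *inner* if all its rates are positive and no link is full. Every sufficiently small positive vector is inner.

Given the rates $\mathbf x_{-i}$ of the others, user $i$ may choose any rate that keeps the vector in $X$. These rates form the interval $[0,m_i]$, where

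$$
m_i=m_i(\mathbf x_{-i}):=\min_{l\in R_i}\Big(C_l-\sum_{j\ne i:\,l\in R_j}x_j\Big).
$$

Each link has a price function $P_l$, and each user has a utility function $U_i$. The cost of user $i$ is

$$
J_i(\mathbf x):=\sum_{l\in R_i}P_l\big(y_l(\mathbf x)\big)-U_i(x_i). \tag{2.2}
$$

The additive form of the route price in (2.2) is Assumption A4 of [1].

## 3 Existence and Uniqueness of the Nash Equilibrium

A *best response* of user $i$ is a minimizer of $J_i(\cdot,\mathbf x_{-i})$ on $[0,m_i]$. A vector $\mathbf x\in X$ is a NE if every $x_i$ is a best response to $\mathbf x_{-i}$. We assume the following.

**A1.** Each $P_l:[0,C_l]\to\mathbb R\cup\{+\infty\}$ is continuous and convex, and is finite and differentiable on $(0,C_l)$.

**A2.** Each $U_i:[0,c_i]\to\mathbb R\cup\{-\infty\}$ is continuous, is strictly concave where it is finite, and is finite and differentiable on $(0,c_i)$.

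**A3.** Whenever $m_i(\mathbf x_{-i})>0$, neither $0$ nor $m_i(\mathbf x_{-i})$ is a best response of user $i$.

Continuity is meant in the extended real line, so a price may tend to infinity at capacity. Costs take values in $\mathbb R\cup\{+\infty\}$.

Ref. [1] asks in addition for monotonicity, continuous second derivatives and a uniform bound $U_i''<-\epsilon$. Its A3 makes each endpoint costlier than the other rates, which implies ours. It first words A1 for route prices, and applies it to the link prices in its Section 5. We take A1 link by link, because Example 4.1 shows that the theorem is false if only the route prices are convex.

The *system problem* is to minimize over $X$ the function

$$
V(\mathbf x):=\sum_{l\in\mathcal L}P_l\big(y_l(\mathbf x)\big)-\sum_{i\in\mathcal M}U_i(x_i). \tag{3.1}
$$

**Theorem 3.1.** *Under A1–A3, the game with costs (2.2) has exactly one Nash equilibrium. This equilibrium is inner, and it is the unique minimizer of $V$ on $X$.*

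*Proof.* **Step 1: a NE exists.** The function $V:X\to\mathbb R\cup\{+\infty\}$ is continuous on a compact set and finite at inner vectors. It therefore has a minimizer $\mathbf x^*$, at which all its terms are finite. Now $V$ equals $J_i$ plus terms that do not involve $x_i$. A move by user $i$ that lowered $J_i$ would lower $V$, so $\mathbf x^*$ is a NE.

**Step 2: every NE is inner.** Let $\mathbf x$ be a NE. A full link would carry some user with $x_i>0$, and for this user $x_i=m_i$, contrary to A3. Hence no link is full. Then $m_i>x_i\ge0$ for every $i$, and A3 gives $x_i>0$.

**Step 3: every NE equals $\mathbf x^*$.** Let $\mathbf x$ be a NE. By Step 2, the slopes $p_l:=P_l'(y_l(\mathbf x))$ exist, and each $x_i$ is an interior minimizer of $J_i(\cdot,\mathbf x_{-i})$. Thus

$$
U_i'(x_i)=\sum_{l\in R_i}p_l. \tag{3.2}
$$

A strictly concave function lies strictly below its tangent away from the point of contact, and a convex function lies on or above its tangent. So for every $\mathbf z\in X$ other than $\mathbf x$,

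$$
\begin{aligned}
\sum_i\big[U_i(z_i)-U_i(x_i)\big]
&<\sum_i U_i'(x_i)\,(z_i-x_i)\\
&=\sum_l p_l\,\big[y_l(\mathbf z)-y_l(\mathbf x)\big]\\
&\le\sum_l\big[P_l(y_l(\mathbf z))-P_l(y_l(\mathbf x))\big],
\end{aligned} \tag{3.3}
$$

where the equality comes from substituting (3.2) and exchanging the two sums. All terms at $\mathbf x$ are finite, so (3.3) gives $V(\mathbf x)<V(\mathbf z)$. Hence $\mathbf x$ is the only minimizer of $V$, and $\mathbf x=\mathbf x^*$. □

**Remark 3.2.** The optimality of the NE is a separate result in [1] (Theorem 5.1), where $V$ is minimized over all $\mathbf x\ge0$. This form also follows. If the $P_l$ and $U_i$ are given as convex and strictly concave functions on $[0,\infty)$, then (3.3) holds for every $\mathbf z\ge0$ other than $\mathbf x$, feasible or not.

## 4 The Role of the Assumptions

We first show that convexity of each route price in the user's own rate does not give uniqueness.

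**Example 4.1.** Two users have routes $R_1=\{1,3\}$ and $R_2=\{2,3\}$, and the capacities are $C_1=C_2=2\pi$ and $C_3=4\pi$. Then $X=[0,2\pi]^2$ and $m_1=m_2=2\pi$. Take the link prices and utilities

$$
P_1(y)=P_2(y)=\frac{y^2}{2},\qquad P_3(y)=y+\cos y,\qquad U_i(t)=5t-\Big(\frac2\pi-\frac12\Big)t^2 .
$$

All these functions are smooth and nondecreasing on their domains, and $U_i''=1-4/\pi<0$. The route price of user $i$ is convex in $x_i$, since its second derivative is $1-\cos(x_1+x_2)\ge0$. With $j$ denoting the other user,

$$
J_i(\mathbf x)=\frac2\pi\,x_i(x_i-2\pi)+\cos(x_1+x_2)+x_j .
$$

This cost is strictly convex in $x_i$ and takes equal values at $x_i=0$ and $x_i=2\pi$. Both endpoints are therefore strictly costlier than every rate between them, so A3 holds. However,

$$
\frac{\partial J_i}{\partial x_i}=\frac4\pi(x_i-\pi)-\sin(x_1+x_2)
$$

vanishes for both users when $x_1=x_2\in\{3\pi/4,\ \pi,\ 5\pi/4\}$. These are three distinct inner equilibria.

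Only uniqueness is lost when the link prices are not convex, since Steps 1 and 2 use no convexity. The next example shows that, without A3, even a smooth strictly convex potential does not give uniqueness.

**Example 4.2.** Two users share one link of capacity $1$ and price $0$, and $U_i(t)=\log(1+t)$. Then A1 and A2 hold, and $V$ is smooth and strictly convex. Each user's best response is to take all the remaining capacity, so every $\mathbf x\ge0$ with $x_1+x_2=1$ is a NE.

## 5 An Application to Ad Hoc Wireless Networks

For ad hoc networks, Ref. [1] proposes

$$
P_l(y)=\frac{\kappa}{C_l-y},\qquad U_i(t)=u_i\log(1+t), \tag{5.1}
$$

where we set $P_l(C_l)=+\infty$. These functions satisfy A1 and A2, but A3 can fail for every choice of positive parameters. For instance, let two users share a single link of capacity $C$. The slope of $J_1$ at $x_1=0$ is $\kappa/(C-x_2)^2-u_1$. It is positive when $x_2$ is close to $C$, and then $0$ is a best response. A small change in the proof covers this case.

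**Proposition 5.1.** *On any network, and for all $\kappa>0$ and $u_i>0$, the game given by (2.2) and (5.1) has exactly one Nash equilibrium. It is the unique minimizer of $V$ on $X$ and leaves no link full, although some rates may be zero.*

*Proof.* Step 1 does not use A3, so a NE exists. Let $\mathbf x$ be any NE. If $m_i>0$, the rate $m_i$ has infinite cost while $m_i/2$ has finite cost, so $m_i$ is not a best response. As in Step 2, no link is full, and $0\le x_i<m_i$ for all $i$.

The functions (5.1) are differentiable at $0$ as well, so all the slopes in Step 3 exist. Equation (3.2) holds if $x_i>0$, and it holds with $\le$ in place of $=$ if $x_i=0$. In both cases,

$$
U_i'(x_i)(z_i-x_i)\le (z_i-x_i)\sum_{l\in R_i}p_l\qquad\text{for all } z_i\ge0 .
$$

Thus (3.3) holds with its equality replaced by $\le$, and again $V(\mathbf x)<V(\mathbf z)$ for every other $\mathbf z\in X$. □

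## 6 Conclusion

Under A1–A3, the equilibrium theorem of [1] follows from three facts. A minimizer of the system objective is an equilibrium, every equilibrium is inner, and the tangent lines at an inner equilibrium show that it is the only minimizer. The argument uses the fact that all users of a link face the same price function. With user-specific link prices a potential need not exist, and this proof does not apply.
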